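\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dB}{d_{\mathcal{B}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tcov}{\tau_{\mathrm{cov}}}

\title[From Local Updates to Exponential Delays]{From Local Updates to Exponential Delays: The Worst Case of the Decentralized Random Walk on Unweighted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the speed of the Decentralized Random Walk (DRW) of Aletti and Naldi, in which a single agent normalizes the column and the row of each vertex it visits and then follows the new weights. We construct strongly connected unweighted digraphs with $N$ vertices and in- and out-degrees at most four, on which both the simple random walk and the doubly stochastic limit of the DRW have cover time $O_\varepsilon(N)$. Nevertheless, with probability at least $1-\varepsilon$, the DRW visits at most $\varepsilon N$ vertices in its first $e^{c_\varepsilon N}$ steps. Conversely, on every unweighted digraph whose positive supported part is irreducible, the DRW covers the graph in expected time $e^{O(N)}$, and balances its weights and visiting frequencies on the same time scale. The worst-case expected cover time in this class is therefore $e^{\Theta(N)}$.
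\end{abstract}

\maketitle

\section{Introduction}

To scale a nonnegative $N\times N$ matrix $A$ is to find positive diagonal matrices $D_1,D_2$ such that all rows and columns of $B=D_1AD_2$ sum to one. If $A$ is the adjacency matrix of a digraph, then $B$ describes a random walk on the same edges whose stationary distribution is uniform. Sinkhorn and Knopp (1967) proved that $B$ exists exactly when every positive entry of $A$ lies on a positive diagonal. In that case $B$ is unique, and it is the limit obtained by normalizing all rows and all columns in turn \cite{SK}.

Aletti and Naldi (2025) entrust this work to one agent without memory \cite{AN}. In their Decentralized Random Walk (DRW), the agent normalizes the incoming and then the outgoing weights of its current vertex, and moves according to the result. Let $A^+$ be the part of $A$ that lies on positive diagonals. They prove that, if $A^+$ is irreducible, the weights converge almost surely to the doubly stochastic scaling of $A^+$, and every vertex has limiting frequency $1/N$ \cite[Theorem~4.2]{AN}. No rate is stated. For an unweighted digraph with edge set $E$, the proof of their Proposition~4.1 bounds the expected cover time by $\exp(O(N|E|))$, and we know of no better bound in the literature. Three lines of research bear on how far this can be improved.

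\textbf{Energy estimates} show that scaling is fast when the order of the updates is prescribed or greedy. For a zero-one matrix with a positive diagonal, polynomially many sweeps give any inverse polynomial marginal error \cite{LSW,CK}. Altschuler, Weed and Rigollet (2017) apply this method to single rows and columns of positive matrices \cite{AWR}. Recently, Wang (2026) obtained the sharp $O(1/k)$ rate after $k$ sweeps \cite{Wang}, and He (2026) bounded the number of sweeps in terms of the spectral gap of the limit and the logarithms of the scaling factors \cite{He}.

\textbf{Diameter bounds} control these logarithms. For zero-one matrices, they can be taken of size $O(N\log N)$ when an exact scaling exists \cite{KK}, and of size $O(N\log(N/\varepsilon))$ for an $\varepsilon$-approximate one \cite[Lemma~3.3]{ALOW}.

\textbf{Random walks on dynamic graphs} can have exponential hitting times when an adversary chooses the graphs \cite{AKL}. For lazy walks on connected undirected graphs with a common stationary distribution, hitting times are polynomial \cite{SZ}. The DRW has no adversary, and its marginal error never increases. One might therefore expect it to be fast, at least when the initial and the limiting walks are both fast.

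\smallskip

The main result of this paper is that this expectation fails. For every $\varepsilon>0$ we give a family of strongly connected unweighted digraphs, with a loop at each vertex and in- and out-degrees at most four, on which the following statements hold from every starting vertex.
\begin{itemize}
\item All positive entries of the limit $B$ are at least $1/8$. The simple random walk and the walk with matrix $B$ have expected cover time $O_\varepsilon(N)$.
\item An agent that performs the same normalizations, but moves as a simple random walk, makes the marginal error small in polynomial time.
\item With probability at least $1-\varepsilon$, the DRW visits at most $\varepsilon N$ vertices in its first $e^{c_\varepsilon N}$ steps, and its total marginal error stays at least $N/2$.
\end{itemize}
The delay is thus caused by the feedback between weights and motion. The agent meets a fork with two equal branches, and normalization reinforces the branch it takes. After $k$ consecutive choices of the branch that leads back, the other one has probability $O(e^{-c\sqrt k})$, until this probability is exponentially small in the length of the branches. These probabilities are summable, as in a strongly reinforced urn \cite{Davis}.

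We then show that the exponential order is exact. For every zero-one matrix with $A^+$ irreducible, whatever the degrees, the expected cover time is at most $e^{45N}$. After $T$ steps, the expected errors of the marginals and of the visiting frequencies are at most $e^{45N}/\sqrt T$. One ingredient is that an entry on a positive diagonal never falls below $e^{-7N}$, in any order of normalization, where \cite[Corollary~1]{AN} gives $e^{-4(|E|-N)}$. We do not optimize constants. Those of the lower bound are very small, and the two bounds agree only up to the constant in the exponent.

The paper is organized in three further sections. The second section introduces potentials, a comparison principle and an energy. The third section contains the deterministic results: the construction, the reinforcement estimate and the bound on the entries. The fourth section applies them to the DRW.

\section{Graphs, potentials and energy}

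\begin{defn}
Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of a digraph, with loops allowed. A \emph{positive diagonal} is a set of positive entries $A_{1\sigma(1)},\dots,A_{N\sigma(N)}$, where $\sigma$ is a permutation. The matrix has \emph{support} if it has a positive diagonal. Its \emph{positive supported part} $A^+$ is obtained by setting to zero the entries that lie on no positive diagonal.

A \emph{line} is a row or a column. Row $i$ and column $j$ are \emph{neighbors} if $A_{ij}=1$. As in \cite{AN}, we put $\|W\|_{1,1}=\sum_{i,j}|W_{ij}|$ and measure the marginal error by
\[
\dB(W)=\sum_i\Big|\sum_jW_{ij}-1\Big|+\sum_j\Big|\sum_iW_{ij}-1\Big|.
\]
\end{defn}

Throughout the paper $N\ge2$, and the initial matrix $W_0=A$ is a zero-one matrix with support.

\subsection{Normalizations in logarithmic coordinates}

A \emph{state} $\varphi=(x,y)\in\mathbb R^N\times\mathbb R^N$ assigns a \emph{potential} $x_i$ to row $i$ and $y_j$ to column $j$. Its matrix and its \emph{energy} are
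\[
W(\varphi)_{ij}=A_{ij}e^{y_j-x_i},\qquad
F(\varphi)=\sum_{i,j}W(\varphi)_{ij}+\sum_ix_i-\sum_jy_j .
\]
Neither changes when one constant is added to all potentials. The initial state is $0$. Normalizing a line, that is, dividing it by its sum, is the update
\begin{equation}\label{eq:update}
x_i\leftarrow\log\sum_jA_{ij}e^{y_j}
\qquad\text{or}\qquad
y_j\leftarrow-\log\sum_iA_{ij}e^{-x_i}.
\end{equation}
Inequalities between states are coordinatewise. The next lemma collects standard facts; compare \cite{FL} for the order structure and \cite{AWR} for the energy.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item Normalizations preserve the order of states and commute with the addition of constants.
\item Let $\varphi\ge\chi$ on the neighbors of a line $\ell$, and let $s$ be the sum of $\ell$ in $W(\chi)$. Normalizing $\ell$ in $\varphi$ gives it a potential at least $\chi(\ell)+\log s$ if $\ell$ is a row, and at least $\chi(\ell)-\log s$ if $\ell$ is a column.
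\item Normalizing a line with sum $s$ does not increase $\dB$, and decreases $F$ by $s-1-\log s\ge\frac14\min(|s-1|,1)^2$.
\item $F\ge N$ everywhere, and $F(0)\le N^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Statements (1) and (2) follow from \eqref{eq:update}. In (3), the error $|s-1|$ of the line disappears, while the sums of its neighbors change by $|s-1|$ in total. Moreover, the total mass changes by $1-s$, and $\sum x_i-\sum y_j$ changes by $\log s$. The inequality follows by integrating $(s-1)/s$ for $s\le2$, and by monotonicity for $s\ge2$. For (4), let $w_1,\dots,w_N$ be the entries of $W(\varphi)$ on a positive diagonal. Then $F(\varphi)\ge\sum_i(w_i-\log w_i)\ge N$, and $F(0)$ is the number of edges.
\end{proof}

\subsection{Sequences of visited vertices}

\begin{defn}
Given vertices $(X_t)_{t\ge1}$, let $W_t$ be obtained from $W_{t-1}$ by normalizing column $X_t$ and then row $X_t$. Let $\FF_t$ be the $\sigma$-field generated by $X_1,\dots,X_t$. The sequence is the \emph{Decentralized Random Walk} from a given vertex $X_1$ if
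\[
P(X_{t+1}=j\mid\FF_t)=(W_t)_{X_tj}.
\]
The \emph{cover time} $\tcov$ is the first time by which all vertices have been visited. We write $\mu_{s,T}$ for the empirical distribution of $X_{s+1},\dots,X_{s+T}$, $\mu_T=\mu_{0,T}$, and $\pi$ for the uniform distribution.
\end{defn}

Entries never exceed $1$, so line sums never exceed $N$. Let $D_t$ be the sum of the two errors $|s-1|$ removed at step $t$, and let $\delta_t=\min(D_t,1)$. By Lemma~\ref{lem:basic}, step $t$ decreases the energy by at least $\delta_t^2/8$, and so $\sum_t\delta_t^2\le8N^2$. With the Cauchy--Schwarz inequality we obtain, for every sequence of vertices,
\begin{equation}\label{eq:length}
\|W_t-W_{t-1}\|_{1,1}\le D_t\le2N\delta_t,
\qquad
\sum_{t=s+1}^{s+T}\delta_t\le N\sqrt{8T}.
\end{equation}
It follows that any agent that covers the graph quickly also balances it quickly.

\begin{lem}\label{lem:cover}
Let $(X_t)_t$ be a random sequence of vertices and $T_0$ a positive integer. Assume that for every $s\ge0$, given $\FF_s$, the list $X_{s+1},\dots,X_{s+T_0}$ contains all vertices with probability at least $1/2$. Then $\EE\,\dB(W_T)\le46N^2T_0/\sqrt T$ for all $T\ge1$.
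\end{lem}

\begin{proof}
For $T<T_0$, use $\dB\le2N^2$. Otherwise, $\{1,\dots,T\}$ contains at least $T/(2T_0)$ disjoint blocks $\{s+1,\dots,s+T_0\}$. If all vertices are visited in a block, every line has sum $1$ at some moment of it. The two normalizations of step $t$ move the vector of all line sums by a total $\ell_1$ distance $2D_t$. In this case, therefore, $\dB(W_s)\le2\sum_{t=s+1}^{s+T_0}D_t$. Hence
\[
\EE\sum_{t=s+1}^{s+T_0}D_t\ge\tfrac14\EE\,\dB(W_s)\ge\tfrac14\EE\,\dB(W_T).
\]
Summing over the blocks and using \eqref{eq:length}, we get $\frac{T}{8T_0}\EE\,\dB(W_T)\le2N^2\sqrt{8T}$.
\end{proof}

\section{Small entries of $W_t$ on the positive diagonals of $W_0$}

\begin{defn}[The graphs $G_{L,M}$]
A \emph{single bead} is a vertex $a=z$ with a loop. A \emph{double bead} is a pair of vertices $a,z$ with the four edges $aa,az,za,zz$. We call $a$ the \emph{entry} and $z$ the \emph{exit} of the bead. An \emph{arc} is a sequence of $L$ beads with an edge, called a \emph{link}, from the exit of each bead to the entry of the next.

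A \emph{cell} consists of a \emph{climbing arc} of double beads, a \emph{return arc} of single beads and a \emph{forward arc} of single beads. The first entry of the climbing arc is the \emph{foot} of the cell, and its last exit is the \emph{fork}. The fork is linked to the first vertex of each of the other two arcs. The last vertex of the return arc is linked to the foot.

For $L,M\ge2$, the digraph $G_{L,M}$ consists of $M$ cells in cyclic order, with a link from the last vertex of each forward arc to the foot of the next cell:
\[
\text{foot}_j\xrightarrow{\ L\text{ double beads}\ }\text{fork}_j\
\begin{cases}
\xrightarrow{\ L\text{ single beads}\ }\text{foot}_j&\text{(return arc)},\\[2pt]
\xrightarrow{\ L\text{ single beads}\ }\text{foot}_{j+1}&\text{(forward arc)}.
\end{cases}
\]
\end{defn}

This digraph is strongly connected and has $N=4LM$ vertices. Its in- and out-degrees are at most four, loops included.

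We first describe a balanced bead with $q\in\{1,2\}$ vertices that carries a \emph{current} $J\in(0,1)$. The function
\[
\Lambda_q(J)=\log\frac{J(q-J)}{(1-J)^2},
\qquad\text{with}\qquad
\Lambda_q'(J)=\frac1J+\frac2{1-J}-\frac1{q-J},
\]
is an increasing bijection from $(0,1)$ onto $\mathbb R$. For $u\in\mathbb R$, define the bead states
\begin{align*}
S_1(u,J)&:\quad y_a=u+\log J,\quad x_z=u+\Lambda_1(J);\\
S_2(u,J)&:\quad y_a=u+\log J,\quad y_z=u+\log\tfrac J{1-J},\quad
x_a=u+\log\tfrac{J(2-J)}{1-J},\quad x_z=u+\Lambda_2(J).
\end{align*}
The corresponding weights inside the bead, in the order $a,z$, are
\begin{equation}\label{eq:blocks}
\begin{pmatrix}1-J\end{pmatrix}
\qquad\text{and}\qquad
\frac1{2-J}\begin{pmatrix}1-J&1\\(1-J)^2&1-J\end{pmatrix}.
\end{equation}
Inside the bead, column $a$ and row $z$ sum to $1-J$, and any other line sums to $1$. A link that enters $a$ from a row with potential $u$ has weight $J$.

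\begin{prop}\label{prop:limit}
The adjacency matrix $A$ of $G_{L,M}$ has a doubly stochastic scaling $B$ whose positive entries are at least $1/8$. The two links leaving a fork have equal weights in $B$. Moreover, $A^+=A$ is irreducible.
\end{prop}

\begin{proof}
Define $J$ by $J/(1-J)=2^{1/(2L)}$, so that $0.5<J<0.55$. In every cell, give the first double bead the state $S_2(-\log2,J)$. Give each other double bead the state $S_2(u,J)$, and each single bead the state $S_1(u,J/2)$, where $u$ is the potential of the preceding exit row. The last row of each return or forward arc then has potential
\[
-\log2+L\big(\Lambda_2(J)+\Lambda_1(J/2)\big)=-\log2+2L\log\frac J{1-J}=0.
\]
Thus the two links entering a foot have weight $J/2$, as do the two links leaving a fork. By \eqref{eq:blocks}, all lines sum to $1$, and the smallest positive entry is $(1-J)^2/(2-J)>1/8$. Birkhoff's theorem applied to $B$ gives $A^+=A$.
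\end{proof}

So \cite[Theorem~4.2]{AN} applies to $G_{L,M}$, and the limit of the DRW is $B$.

\subsection{Reinforcement of the return arc}

Fix a cell. In this subsection, an agent reaches its foot from the preceding cell, and no vertex of the fixed cell has been visited before. The agent then performs consecutive \emph{rounds}. A round is any finite path from the foot, through the climbing arc and the return arc, that ends just before the link back to the foot is used. It may spend an arbitrary number of steps in each bead. Put
\[
\gamma=\frac{1+\sqrt5}2,\qquad\theta=\log\gamma=0.4812\ldots,\qquad c=\frac{\theta}{200000}.
\]

\begin{thm}\label{thm:reinforce}
After any $k$ rounds, where $0\le k\le e^{\theta L/2}$, the column of the first vertex of the return arc has potential at least
\[
c\min(\sqrt k,L)-11 .
\]
\end{thm}

During these rounds the first column of the forward arc keeps its potential $0$, so the theorem bounds the odds at the fork. We prepare its proof with two lemmas. Both compare the state with a moving barrier, as is customary for parabolic equations.

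Number the beads of the climbing arc $b=-L+1,\dots,0$, and those of the return arc $b=1,\dots,L$. Together they form the \emph{cycle}. Bead $b$ has $q_b$ vertices, entry $a_b$ and exit $z_b$, and we set $z_{-L}=z_L$. The current state is denoted by $\varphi$; initially it vanishes on the cycle.

Only two edges join the cycle to the rest of the graph. The first leaves the fork $z_0$. It can only raise the new potential of that row, so we may omit it in lower bounds. The second enters the foot $a_{-L+1}$ from an \emph{outer row}. That row was last normalized when the column of the foot had potential $0$. By \eqref{eq:update}, its potential is nonnegative throughout the rounds.

\begin{defn}
Let $1\le m\le L$. A \emph{profile} is a sequence $p=(p_b)_{|b|\le m}$ with $p_{-m}=p_m$ and $|p_b-p_{b-1}|\le\theta$. Its \emph{currents} are
\[
J_b=\Lambda_{q_b}^{-1}(p_b-p_{b-1}),\qquad -m<b\le m.
\]
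The \emph{barrier} $\psi[p]$ gives each such bead $b$ the state $S_{q_b}(p_{b-1},J_b)$, and gives row $z_{-m}$ the potential $p_{-m}$.
\end{defn}

In $\psi[p]$, row $z_b$ has potential $p_b$ and the link $z_{b-1}a_b$ has weight $J_b$. Let $J_*=\gamma^{-2}$. Since $1-J_*=\gamma^{-1}$ and $2-J_*=\gamma$, we have
\[
\Lambda_2(J_*)=\theta,\qquad\Lambda_1(J_*)=-\theta.
\]
Also $\Lambda_2(1/5)=\log(9/16)<-\theta$ and $\Lambda_1(\gamma^{-1})=\theta$. Therefore every profile satisfies
\begin{equation}\label{eq:range}
\tfrac15\le J_b\le J_*\quad(b\le0),\qquad J_*\le J_b\le\gamma^{-1}\quad(b\ge1).
\end{equation}
On these intervals, for $q=2$ and $q=1$ respectively,
\begin{equation}\label{eq:deriv}
1/J\le\Lambda_q'(J)\le9 .
\end{equation}
By \eqref{eq:blocks} and \eqref{eq:range}, all bead and link weights of a barrier are at least $1/5$. In each bead, $y_a$ is the smallest potential, $x_z$ is the largest, and $e^{y_a-x_z}$ is one of these weights. Hence
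\begin{equation}\label{eq:offset}
p_b-2\le\psi[p]\le p_b\qquad\text{on the lines of bead }b.
\end{equation}

The first lemma limits the speed at which potentials can fall.

\begin{lem}\label{lem:descent}
Let $p$ be a profile with $m=L$, and let $v\ge e^{p_L}$. Assume that $J_{-L+1}=J_L$, and that $J_{b+1}\ge e^{-v}J_b$ for $|b|<L$. If $\varphi\ge\psi[p]$ on the cycle at the start of a round, then $\varphi\ge\psi[p]-kv$ on the cycle throughout the next $k$ rounds.
\end{lem}

\begin{proof}
The profile $p-v$ satisfies the same assumptions, and $\psi[p-v]=\psi[p]-v$. It is thus enough to treat one round. We argue by induction on its normalizations. Lines not yet normalized in this round have potential at least $\psi[p]$, and the others at least $\psi[p]-v$.

Give the next line to be normalized its value in $\psi[p]-v$, and give its neighbors the lower bounds specified below, or their values in $\psi[p]-v$ if none is specified. By Lemma~\ref{lem:basic}(2), it suffices that the sum of the line is then at least $1$ for a row, and at most $1$ for a column.
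\begin{itemize}
\item For row $z_b$ with $b<L$, column $a_{b+1}$ has not yet been normalized, so we use its value in $\psi[p]$. The sum is at least $1-J_b+e^vJ_{b+1}\ge1$.
\item For row $z_L$, the sum is $1-J_L+J_{-L+1}=1$.
\item For the column of the foot, row $z_L$ has not yet been normalized, so we use its value $p_L$. For the outer row we use $0$. With $J=J_{-L+1}$, the sum is
\[
1-J+Je^{-v}(1+e^{p_L})\le1-J+Je^{-v}(1+v)\le1.
\]
\end{itemize}
Every other line has sum exactly $1$.
\end{proof}

The second lemma shows that the potentials near the fork must rise.

\begin{lem}\label{lem:rise}
Let $m$ be an integer with $50\le m\le L/50000$. After the first $n=5000m^2$ rounds,
\[
\varphi\ge-\theta|b|+\theta m/4-2\qquad\text{on every bead $b$ of the cycle.}
\]
\end{lem}

\begin{proof}
\emph{Beads far from the fork.} Consider the profile $\bar p_b=-\theta|b|(|b|+1)/(2L)$ for $|b|\le L$. Its increments $\bar p_b-\bar p_{b-1}$ equal $\theta(1-b)/L$ for $b\le0$, and $-\theta b/L$ for $b\ge1$. So $J_{-L+1}=J_L=J_*$. Along each arc, consecutive increments decrease by $\theta/L$, and the lower bound in \eqref{eq:deriv} gives $J_{b+1}\ge e^{-\theta/L}J_b$. At the fork, $J_1\ge J_0$ by \eqref{eq:range}. Finally, $\theta/L\ge e^{-\theta(L+1)/2}$, because $L\ge2.5\cdot10^6$.

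Since $\psi[\bar p]\le0$, Lemma~\ref{lem:descent} applies from the first round with $v=\theta/L$. We have $n/L\le m/10$. Throughout the first $n$ rounds, therefore,
\begin{equation}\label{eq:far}
\varphi\ge-\frac{\theta|b|(|b|+1)}{2L}-\frac{\theta m}{10}-2\qquad\text{on bead }b.
\end{equation}
For $|b|\ge m$, the right side is at least
\[
-\theta|b|+\frac{\theta(|b|-1)}2-\frac{\theta m}{10}-2\ge-\theta|b|+\frac{\theta m}4-2,
\]
which proves the claim for these beads. As $\theta m/8\ge3$, inequality \eqref{eq:far} also gives
\begin{equation}\label{eq:boundary}
\varphi\ge-\theta m/8-2\ge-\theta m/4+1\qquad\text{on the beads }b=\pm m.
\end{equation}

\emph{Beads near the fork.} Now consider the profile $p_b=-\theta|b|+\theta b^2/(2m)$ for $|b|\le m$, and let $J_b$ denote its currents. Along each arc, consecutive increments increase by $\theta/m$. The increments at $b=0$ and $b=1$ are $\theta-\theta/(2m)$ and $-\theta+\theta/(2m)$. By the upper bound in \eqref{eq:deriv}, both $J_*-J_0$ and $J_1-J_*$ are at least $\theta/(18m)$, and
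\[
J_{b+1}-J_b\ge r:=\frac{\theta}{9m}\qquad\text{for all }|b|<m.
\]
Call the beads with $|b|<m$ \emph{inner}. In the barrier $\psi[p]$, their exit rows have sum at least $1-J_b+J_{b+1}\ge1+r$, and their other lines have sum $1$.

Put $\rho=\theta/(20000m)$, so that $\rho\le r/2000$ and $n\rho=\theta m/4$. We claim that, after $k\le n$ rounds, $\varphi\ge\psi[p]+k\rho$ on the inner beads. This holds for $k=0$, because $p\le0$.

Assume it for some $k<n$, and put $\chi=\psi[p]+k\rho$. During round $k+1$, call $\varphi(\ell)-\chi(\ell)$ the \emph{gain} of a line $\ell$. On the cycle, the only neighbors of inner lines that are not inner are row $z_{-m}$ and column $a_m$. There $\chi\le-\theta m/2+n\rho=-\theta m/4$, so their gains are at least $1$ by \eqref{eq:boundary}. By Lemma~\ref{lem:basic}(2), all inner gains remain nonnegative. Moreover, every normalization of an inner exit row gives it a gain of at least $\log(1+r)\ge r/2$.

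Suppose that an inner line is normalized while one of its neighbors has gain at least $g\in[0,1]$. The edge between them has weight at least $1/5$ in $\chi$. By Lemma~\ref{lem:basic}(2), the new gain is at least
\[
\log\Big(1+\frac{e^g-1}5\Big)\ge\frac g{10}\quad\text{for a row},\qquad
-\log\Big(1-\frac{1-e^{-g}}5\Big)\ge\frac g{10}\quad\text{for a column}.
\]
While the agent is in an inner bead $b$, row $z_{b-1}$ has gain at least $r/2$. Every normalization of column $a_b$ thus gives a gain of at least $r/20$. In a double bead, every normalization of row $a_b$ follows one of column $a_b$, and gives at least $r/200$. Every normalization of column $z_b$ then follows one of row $a_b$, and gives at least $r/2000$.

A round normalizes all these lines, so all inner gains are at least $\rho$ at its end. This proves the claim. Taking $k=n$, and using \eqref{eq:offset} and $p_b\ge-\theta|b|$, we obtain the lemma for the inner beads.
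\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reinforce}]
For $\kappa\le\theta L/2$, let $p^\kappa_b=\kappa-\theta|b|$, $|b|\le L$. All currents of this profile equal $J_*$, so Lemma~\ref{lem:descent} applies with $v=e^{-\theta L/2}$. Hence, if $\varphi\ge\psi[p^\kappa]$ at the start of a round, then after any number of further rounds not exceeding $e^{\theta L/2}$,
\[
y_{a_1}\ge(\kappa-\theta-2)-1\ge\kappa-4.
\]
Let $m=\lfloor\min(\sqrt k,L)/50000\rfloor$, so that $5000m^2\le k$. If $m<50$, use $\kappa=0$ from the first round to get $y_{a_1}\ge-4\ge\theta m/4-10$. If $m\ge50$, then Lemma~\ref{lem:rise} and \eqref{eq:offset} allow $\kappa=\theta m/4-2$ after $5000m^2$ rounds, and $y_{a_1}\ge\theta m/4-6$. In both cases we conclude with $\theta m/4\ge c\min(\sqrt k,L)-1$.
\end{proof}

\subsection{A uniform lower bound on the entries}

For large $L$, Theorem~\ref{thm:reinforce} makes the link from the fork to the forward arc as small as $e^{11-cL}$, although its limiting weight is at least $1/8$. For fixed $M$, this is the worst possible order.

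\begin{thm}\label{thm:entries}
Let $A$ be a zero-one matrix with support, and let $(i,j)$ lie on a positive diagonal. After any sequence of row and column normalizations of $A$, the entry $(i,j)$ is at least $e^{-7N}$.
\end{thm}

The proof rests on a diameter bound, which we obtain by the familiar device of closing gaps between sorted potentials. Compared with \cite[Lemma~3.3]{ALOW}, we allow a linear error in the energy and remove the logarithm from the diameter.

\begin{lem}\label{lem:compress}
Every $n\times n$ zero-one matrix with support, $n\ge1$, has a state $\psi$ with all potentials in $[0,n]$ and $F(\psi)\le\inf F+2n$.
\end{lem}

\begin{proof}
Take a state with $F\le\inf F+1$, and normalize all its rows. The energy does not increase, and now $y_j\le x_i$ for every edge $ij$. The potentials leave at most $2n-1$ bounded open gaps on the real line. An edge \emph{crosses} a gap if $y_j$ lies below it and $x_i$ lies above it. The \emph{flux} of a gap is the total weight of the edges that cross it.

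Treat each gap once. Lower all potentials above it by the smallest common nonnegative amount that closes the gap or makes its flux at least $1$. This preserves the weak order of the potentials and the lengths of the other gaps. Only the crossing edges change weight. They become heavier, and their total weight grows by at most $1$. Moreover,
\[
\sum_ix_i-\sum_jy_j=\sum_i(x_i-y_{\sigma(i)})
\]
does not increase, as one sees by choosing $\sigma$ along a positive diagonal. At the end, therefore, $F\le\inf F+2n$, and every remaining gap has flux at least $1$.

For this final state, put
\[
f(t)=\sum_{i:\,x_i>t}e^{t-x_i},\qquad g(t)=\sum_{j:\,y_j<t}e^{y_j-t}.
\]
If $t$ lies in a gap, then $f(t)g(t)$ is at least the flux of that gap, so $f(t)+g(t)\ge2$. Since $\int_{\mathbb R}(f+g)=2n$, the gaps have total length at most $n$. A common shift now puts all potentials in $[0,n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}]
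Deleting row $i$ and column $j$ leaves a matrix with support. Let $F'$ be its energy. Take the state given for it by Lemma~\ref{lem:compress}, and extend it by $x_i=N-1+\log N$ and $y_j=-\log N$. Every restored entry is at most $1/N$, so
\[
\inf F\le\inf F'+2(N-1)+2+(N-1+2\log N)\le\inf F'+4N.
\]
On the other hand, every state has $F\ge\inf F'+x_i-y_j$. Thus every state satisfies
\begin{equation}\label{eq:edge}
x_i-y_j\le F-\inf F+4N .
\end{equation}
Let $\psi$ be given by Lemma~\ref{lem:compress} for $A$. Apply the same normalizations to $0$ and to $\psi$, and call the results $\varphi$ and $\tilde\psi$. The energy of $\tilde\psi$ is at most $\inf F+2N$, so \eqref{eq:edge} gives $x_i-y_j\le6N$ in $\tilde\psi$. From $\psi-N\le0\le\psi$ and Lemma~\ref{lem:basic}(1), we get $\tilde\psi-N\le\varphi\le\tilde\psi$. Hence $x_i-y_j\le7N$ in $\varphi$.
\end{proof}

\section{Applications}

We now apply the two theorems of the previous section to the DRW. The first shows that the cells of $G_{L,M}$ retain the agent for an exponential time. The second shows that no unweighted digraph with $A^+$ irreducible causes a delay of larger order.

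\subsection{An exponential lower bound for the Decentralized Random Walk}

\begin{thm}\label{thm:lower}
There is an absolute constant $\eta>0$ with the following property. For $L,M\ge2$, $1\le k<M$ and any starting vertex, the DRW on $G_{L,M}$ visits at most $k+1$ cells up to time $e^{cL}$ with probability at least $1-(1-\eta)^k$.

In particular, for every $\varepsilon\in(0,1/4]$ there are $M$ and $c_\varepsilon>0$, independent of $L$ and of the starting vertex, such that with probability at least $1-\varepsilon$, for all $1\le T\le e^{c_\varepsilon N}$,
\[
\#\{X_1,\dots,X_T\}\le\varepsilon N,\qquad
\|\mu_T-\pi\|_{\TV}\ge1-\varepsilon,\qquad
\dB(W_T)\ge N/2 .
\]
\end{thm}

\begin{proof}
Number the cells $0,\dots,M-1$, beginning with that of $X_1$. By Proposition~\ref{prop:limit} and Theorem~\ref{thm:entries}, the transition probabilities along edges are bounded below. So the agent almost surely leaves every bead and every cell that it enters. It meets the cells in order. At its first arrival in a cell $j\in\{1,\dots,k\}$, we are therefore in the setting of Theorem~\ref{thm:reinforce}.

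Suppose that the agent has completed $i\le e^{\theta L/2}$ rounds in this cell. It climbs again, and leaves the last double bead through one of two links. The columns at the ends of these links have not changed since the end of round $i$, and have potentials $y_{a_1}$ and $0$. Both links lie in the same row, so their weights are in the ratio $e^{y_{a_1}}:1$ at every visit to the fork. Given the past, round $i+1$ is thus completed with probability
\[
\frac1{1+e^{-y_{a_1}}}\ge\exp\big(-e^{-y_{a_1}}\big)
\ge\exp\Big(-e^{11}\big(e^{-c\sqrt i}+e^{-cL}\big)\Big).
\]
Multiply these bounds for $0\le i<\lceil e^{cL}\rceil$. Given the history up to its arrival, the agent completes $\lceil e^{cL}\rceil$ consecutive rounds in cell $j$ with probability at least
\[
\eta:=\exp\Big(-e^{11}\Big(2+\sum_{i\ge0}e^{-c\sqrt i}\Big)\Big)>0 .
\]
This happens in at least one of the cells $1,\dots,k$ with probability at least $1-(1-\eta)^k$. In that case the agent stays in the cells $0,\dots,k$ up to time $e^{cL}$.

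For the second statement, choose $k$ with $(1-\eta)^k\le\varepsilon$, and put $M=\lceil(k+1)/\varepsilon\rceil$ and $c_\varepsilon=c/(4M)$. The first two inequalities follow at once. In an unvisited cell, every row except the last one of the forward arc is unchanged, and has sum at least $2$. Hence $\dB(W_T)\ge\frac34M(4L-1)\ge N/2$.
\end{proof}

Without the feedback, the same graphs present no difficulty.

\begin{prop}\label{prop:fast}
On $G_{L,M}$, the simple random walk and the Markov chain with matrix $B$ have expected cover time $O(N\log M)$ from every vertex. If the normalizations are performed along either walk, then $\EE\,\dB(W_T)=O(N^3\log M/\sqrt T)$. The implied constants are absolute.
\end{prop}

\begin{proof}
Both chains have all positive transition probabilities at least $1/8$, so they cross a bead in bounded expected time. Both choose between the two arcs at a fork with equal probabilities. A passage from one foot to the next therefore takes expected time $O(L)$. It covers the whole cell exactly when it uses the return arc, which has probability $1/2$, independently of the other passages.

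After a foot is first reached, the number of turns around the ring needed to cover the graph is thus at most the maximum of $M$ geometric variables with parameter $1/2$. This maximum has mean $O(\log M)$. The turns are independent and identically distributed, with mean length $O(N)$, so Wald's identity gives the first statement. The second follows from Markov's inequality and Lemma~\ref{lem:cover}.
\end{proof}

\subsection{A matching upper bound}

\begin{thm}\label{thm:upper}
Let $A$ be an $N\times N$ zero-one matrix with $A^+$ irreducible. From every starting vertex, and for all $T\ge1$, the DRW satisfies
\[
\EE\,\tcov\le e^{45N},\qquad
\EE\|\mu_T-\pi\|_{\TV}\le\frac{e^{45N}}{\sqrt T},\qquad
\EE\,\dB(W_T)\le\frac{e^{45N}}{\sqrt T}.
\]
\end{thm}

Multiplying the bound of Theorem~\ref{thm:entries} along a path would only give $e^{O(N^2)}$. We therefore first prove an estimate that is polynomial in the smallest entry. It uses a slowly varying solution of a Poisson equation, a standard tool of stochastic approximation \cite{BMP}.

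\begin{prop}\label{prop:poly}
Let $A$ be as in Theorem~\ref{thm:upper}, and let $\beta\in(0,1]$. Assume that $(W_t)_{ij}\ge\beta$ almost surely, for all $t$ and all edges $ij$ of $A^+$. Then, for all $s\ge0$ and $T\ge1$, the DRW satisfies
\[
\EE\big[\|\mu_{s,T}-\pi\|_{\TV}\bigm|\FF_s\big]\le\frac{68N^9}{\beta^2\sqrt T}.
\]
\end{prop}

\begin{proof}
Apply the map $w\mapsto w/\max(1,\|w\|_1)$ to each column of $W_t$, and then to each row of the result. We obtain a matrix $K_t$ whose line sums are at most $1$, and whose entries on $A^+$ are at least $\beta/N^2$. The map is $2$-Lipschitz in $\ell_1$, so \eqref{eq:length} gives $\|K_{t+1}-K_t\|_{1,1}\le4D_{t+1}$.

Fix a vertex $o$, and let $Q_t$ be $K_t$ without row and column $o$. For any real vector $f$ with $f_o=0$,
\begin{equation}\label{eq:dirichlet}
\langle f,(I-K_t)f\rangle\ge\frac12\sum_{i,j}(K_t)_{ij}(f_i-f_j)^2\ge\frac{\beta}{2N^3}\|f\|_\infty^2 .
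\end{equation}
The first inequality uses the line sums. The second is Cauchy--Schwarz along a simple path of $A^+$ from a maximizer of $|f|$ to $o$. Thus $1$ is not an eigenvalue of the substochastic matrix $Q_t$. By the Perron--Frobenius theorem its spectral radius is less than $1$, and $(I-Q_t)^{-1}$ is nonnegative.

Let $H_t=(I-Q_t)^{-1}\mathbf1$, extended by $H_t(o)=0$. For $f=H_t$, the left side of \eqref{eq:dirichlet} equals $\sum_iH_t(i)\le N\|H_t\|_\infty$. Hence
\[
0\le H_t\le h:=2N^4/\beta .
\]
In particular, the row sums of $(I-Q_t)^{-1}$ are at most $h$. The identity
\[
H_{t+1}-H_t=(I-Q_{t+1})^{-1}(Q_{t+1}-Q_t)H_t,
\]
valid off $o$, now gives
\begin{equation}\label{eq:lip}
\|H_{t+1}-H_t\|_\infty\le\min(h,4h^2D_{t+1})\le4h^2\delta_{t+1}.
\end{equation}
For $i\ne o$ we have $(K_tH_t)(i)=H_t(i)-1$. The column sums give $\sum_i(K_tH_t)(i)\le\sum_iH_t(i)$, and so $(K_tH_t)(o)\le N-1$. Therefore
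\begin{equation}\label{eq:kac}
(K_tH_t)(i)\le H_t(i)-1+N\mathbf1_{i=o}\qquad\text{for every }i.
\end{equation}

For $t\ge1$, let $C_{t+1}$ be the sum of column $X_{t+1}$ in $W_t$, and put
\[
\xi_{t+1}=\frac{H_t(X_{t+1})}{\max(1,C_{t+1})}\in[0,h].
\]
Row $X_t$ of $W_t$ sums to $1$, so the row stage in the definition of $K_t$ does not alter that row. Hence $\EE[\xi_{t+1}\mid\FF_t]=(K_tH_t)(X_t)$. Since $|C_{t+1}-1|\le D_{t+1}$, we also have $H_t(X_{t+1})\le\xi_{t+1}+h\delta_{t+1}$. Together with \eqref{eq:lip} and \eqref{eq:kac}, this yields
\[
1-N\mathbf1_{X_t=o}\le H_t(X_t)-H_{t+1}(X_{t+1})+5h^2\delta_{t+1}
+\big(\xi_{t+1}-\EE[\xi_{t+1}\mid\FF_t]\big).
\]
Sum over $t=s+1,\dots,s+T$. The last terms are martingale differences bounded by $h$. By their orthogonality and by \eqref{eq:length},
\[
\EE\big[T\big(1-N\mu_{s,T}(o)\big)_+\bigm|\FF_s\big]
\le h+5h^2N\sqrt{8T}+h\sqrt T\le17Nh^2\sqrt T .
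\]
The proposition follows, because $\|\mu_{s,T}-\pi\|_{\TV}=\frac1N\sum_o(1-N\mu_{s,T}(o))_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:entries}, Proposition~\ref{prop:poly} applies with $\beta=e^{-7N}$. For $N\ge2$ we have $68N^9e^{14N}\le e^{20N}$, which gives the second inequality.

Put $T_0=\lceil4N^2e^{40N}\rceil$. If $X_{s+1},\dots,X_{s+T_0}$ miss a vertex, then $\|\mu_{s,T_0}-\pi\|_{\TV}\ge1/N$. By Markov's inequality, this has probability at most $1/2$ given $\FF_s$. Hence $\EE\,\tcov\le2T_0$, and Lemma~\ref{lem:cover} gives $\EE\,\dB(W_T)\le46N^2T_0/\sqrt T$. Finally, $46N^2T_0\le230N^4e^{40N}\le e^{45N}$.
\end{proof}

Theorem~\ref{thm:lower} with $M=3$, $k=1$ and $L=\lfloor N/12\rfloor$ gives, for $N\ge24$, a digraph with at most $N$ vertices on which $\EE\,\tcov\ge\eta e^{cL}$. Combining this with Theorem~\ref{thm:upper}, we obtain the order of the worst case.

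\begin{cor}
Among unweighted digraphs with at most $N$ vertices and irreducible positive supported part, the largest expected cover time of the DRW is $e^{\Theta(N)}$ as $N\to\infty$. The same holds if one requires a loop at each vertex, in- and out-degrees at most four, and all positive entries of the limit at least $1/8$.
\end{cor}

\begin{rem}
Among unweighted graphs with all loops, the lower bound needs directed edges. Let $A$ be the adjacency matrix of a connected undirected graph with a loop at each vertex. Then $A^+=A$, and by uniqueness its doubly stochastic scaling is symmetric, so that $B_{ij}=d_iA_{ij}d_j$ with $d_i>0$. The loops give $d_i\le1$, and the row sums then give $d_i\ge1/N$. The state $x_i=-\log d_i$, $y_j=\log d_j$ is fixed by all normalizations, and differs from $0$ by at most $\log N$ in each coordinate. By Lemma~\ref{lem:basic}(1), the potentials of the DRW stay in $[-2\log N,2\log N]$. Proposition~\ref{prop:poly} then holds with $\beta=N^{-4}$, and the factor $e^{45N}$ in Theorem~\ref{thm:upper} can be replaced by a polynomial in $N$.
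\end{rem}

\end{document}
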